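# STALE PAYOFF ESTIMATES IN HYBRID LEARNING AND THE INDEX OF A NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the combined payoff and strategy reinforcement learning (CODIPAS-RL) of Zhu, Tembine and Başar, a player revises only the payoff estimate of the action just played. A side payment that depends only on the other players' actions changes no incentive, but it reaches the estimates at different speeds. We ask which equilibria such payments can stabilize under the two imitative Boltzmann-Gibbs schemes and their hybrids. For generic finite games with any number of players, an equilibrium is locally stable for some side payments and some constant ratios of learning rates if and only if its index is +1. At most two players need to be paid. The payments may be large, but they have mean zero at the equilibrium. The stochastic algorithm then converges to the exact equilibrium with high probability, if its strategies and estimates start nearby and its steps are small. The learning rates cannot all be prescribed: already in 3×3 games, arbitrarily unequal payoff learning rates may be necessary.

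## 1 INTRODUCTION

Suppose that we add to a player's payoff a term that depends only on what the others do. We call such a term a *side payment*. It leaves the best responses, the equilibria and the replicator dynamics unchanged, and it is usually discarded in the study of learning.

The CODIPAS-RL schemes of [18] respond to it. In these schemes the estimate of each action moves at a speed proportional to the probability of that action. While a side payment is rising, frequent actions register the rise first and look better than rare ones. While it is falling, they look worse. The player thus reacts to the *rate of change* of the opponents' strategies, without observing them. We determine which equilibria this effect can stabilize.

### 1.1 Related Work

Mixed equilibria are hard to learn. Hart and Mas-Colell [8] prove an impossibility theorem for uncoupled dynamics without auxiliary states. Giannou, Vlatakis-Gkaragkounis and Mertikopoulos [5] show that only strict equilibria are stable under a broad class of regularized algorithms, including bandit versions.

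Shamma and Arslan [14] introduced derivative action as a remedy. The strongest stabilization result we know is that of Toonsi and Shamma [15]: each regular completely mixed equilibrium is stable under higher-order replicator dynamics whose filters are designed for the game, also with bandit feedback. Here the learning rule is given, and only its scalar rates are chosen.

The effects of unequal updating speeds have been noticed before. Leslie and Collins [10] remove them by normalizing the updates. Banchio and Mantegazza [1] show that they can sustain collusion among Q-learners.

Index +1 is a classical necessary condition for stability [2]. Du [3] proves a converse for generic symmetric two-player games, with a dynamic chosen for the game. On the static side, von Schemde and von Stengel [16] for two players, and Govindan, Laraki and Pahl [6] in general, show that a regular equilibrium has index +1 exactly when it can be made unique by adding inferior replies. One step of our proof adapts the linearization at a dependent compensator used in pole placement [13, 17].

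### 1.2 Contribution

We prove two results for the schemes $\mathcal L_3$ and $\mathcal L_4$ of [18] and their hybrids.

**(R1)** In a generic finite game, side payments and learning rates that make a given equilibrium locally stable exist exactly when its index is +1 (Theorem 1).

**(R2)** For every bound on the ratio of the payoff learning rates, (R1) fails on an open set of 3×3 games if the rates must respect that bound (Theorem 2).

To our knowledge, (R1) is the first characterization of the index by stability under one existing learning rule. It covers all supports and any number of players, and it adds no action and changes no payoff difference.

### 1.3 Organization of the Paper

Section 2 describes the game and Section 3 the learning schemes. Section 4 proves the main results. Section 5 treats the security game of [18], and Section 6 concludes. The Appendix states three classical facts, (A1)–(A3). Table 1 collects the notation.

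**Table 1.** Table of Notations

| Symbol | Meaning |
|---|---|
| $x_i,\ \hat u_i$ | Strategy and payoff estimates of player P$i$ |
| $\lambda_i,\ \nu_i$ | Strategy and payoff learning rates |
| $H_i$ | Side payment to P$i$ |
| $m_i,\ M$ | Support size minus one; $M=\sum_i m_i$ |
| $T_i,\ T$ | Tangent space of the support; $T=\bigoplus_i T_i$ |
| $J$ | Jacobian of the replicator dynamics on $T$ |
| $b_i$ | Direction in which a side payment moves P$i$ |

## 2 N-PERSON GAME

Players P1, …, P$N$ have finite action sets $\mathcal A_i$. As in [18], P$i$ is active in each time slot with probability $p_i>0$, independently, and the external state is i.i.d. The *expected game* gives each player's mean payoff when that player is active. We write $U_i(x)\in\mathbb R^{\mathcal A_i}$ for its payoff vector, which does not depend on $x_i$.

Fix an equilibrium $x^*$ and restrict all vectors to its supports, of sizes $m_i+1$. Let $T_i$ be the space of vectors on the support of P$i$ whose entries sum to zero. Put

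$$X_i=\operatorname{diag}(x_i^*),\qquad \Sigma_i=X_i-x_i^*x_i^{*\top},\qquad b_i=-\Sigma_iX_i^{-1}\mathbf 1=(m_i+1)x_i^*-\mathbf 1\in T_i .$$

The kernel of $\Sigma_i$ is spanned by $\mathbf 1$, and $\Sigma_iX_i^{-1}$ is the identity on $T_i$.

Let $D_i$ be the derivative of $U_i$ at $x^*$ along $T$. Define $J:T\to T$ by its block rows $J_i=\Sigma_iD_i$. Then $J$ lies in the space $\mathcal J$ of operators with zero diagonal blocks.

**Definition 1.** The equilibrium is *regular* if all unused actions are strictly inferior replies and $\det J\ne0$. Its *index* is then $\operatorname{sign}\det(-J)$, taken to be $+1$ if $M=0$.

This is the usual index. When all equilibria are regular, their indices sum to $+1$ [11]. Regularity forces $m_i\le M/2$, since $J$ maps $T_i$ injectively into the other blocks.

A side payment $H_i(a_{-i})$ replaces $D_i$ by $D_i+\mathbf 1\,dH_i$ and leaves $J$ unchanged. Every linear functional on $T$ that vanishes on $T_i$ equals $dH_i$ for a payment $\sum_{j\ne i}H_{ij}(a_j)$ with mean zero at $x^*$. It is implemented by paying $H_{ij}(a_j)/p_j$ when P$j$ is active.

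A property of $(J,b)\in\mathcal J\times T$, where $b=(b_i)_i$, is *generic* if it holds off the zero set of a nonzero polynomial. A property of games is *generic* if it holds off a semialgebraic set of lower dimension.

**Lemma 1.** *Fix a generic property of $(J,b)$ for each choice of supports. In a generic game, every equilibrium is regular and has the corresponding property.*

*Proof:* Generic regularity is due to Harsanyi [7]. Fix the supports. Consider the pairs (game, $x^*$) in which $x^*$ has these supports and each player is indifferent among the actions used. For each $x^*$, indifference imposes $M$ independent linear conditions on the game. Hence the set of pairs has the dimension of the space of games.

For fixed $x^*$, the linear map from these games to $\mathcal J$ is onto, as the payoffs $U_i(x)=X_i^{-1}J_i(x-x^*)$ show. Moreover, $x^*\mapsto b$ is an affine bijection onto an open subset of $T$. So a nonzero polynomial in $(J,b)$ vanishes on a lower-dimensional semialgebraic set of pairs. Its projection to the games is also lower-dimensional. ■

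## 3 LEARNING WITH STALE ESTIMATES

### 3.1 Learning Schemes

An active player draws $a_{i,t}$ from $x_{i,t}$ and observes a bounded payoff $u_{i,t}$ with conditional mean $U_i(x_t)(a_{i,t})$. The estimates follow

$$\hat u_{i,t+1}(a)=\hat u_{i,t}(a)+\nu_{i,t}\mathbb 1_{\{a_{i,t}=a\}}\big(u_{i,t}-\hat u_{i,t}(a)\big).$$

The strategy follows $\mathcal L_4$ with probability $\omega_i\in[0,1]$, and $\mathcal L_3$ otherwise:

$$\mathcal L_4:\ x_{i,t+1}(a)\propto x_{i,t}(a)(1+\lambda_{i,t})^{\hat u_{i,t}(a)},\qquad \mathcal L_3:\ x_{i,t+1}=x_{i,t}+\lambda_{i,t}(\beta_{i,t}^I-x_{i,t}).$$

Here $\beta^I_i$ is the probability vector proportional to $x_i(a)e^{\hat u_i(a)/\epsilon}$. A sleeping player changes nothing. The weights $\omega_i$ and the temperature $\epsilon>0$ are arbitrary and fixed throughout.

We take $\lambda_{i,t}$ and $\nu_{i,t}$ to be constant multiples of steps $\sigma_t>0$ with $\sum\sigma_t=\infty$ and $\sum\sigma_t^2<\infty$. This is the regime of non-vanishing rate ratios in [18].

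### 3.2 Stochastic Approximation

Put $c_i=\omega_i+(1-\omega_i)/\epsilon$, $\lambda_i=p_ic_i\lambda_{i,t}/\sigma_t$ and $\nu_i=p_i\nu_{i,t}/\sigma_t$. Up to $O(\sigma_t^2)$, the mean increment of $\zeta=(x,\hat u)$ is $\sigma_t$ times the vector field

$$\begin{aligned}\dot x_i&=\frac{\lambda_i}{c_i}\Big[\omega_i\big(\operatorname{diag}(x_i)-x_ix_i^\top\big)\hat u_i+(1-\omega_i)(\beta_i^I-x_i)\Big],\\ \dot{\hat u}_i&=\nu_i\operatorname{diag}(x_i)\big(U_i(x)-\hat u_i\big).\end{aligned}\tag{1}$$

Any side payments are included in $U_i$ here. Let $\zeta^*=(x^*,U(x^*))$.

**Definition 2.** The equilibrium $x^*$ is *stable* if $\zeta^*$ is Lyapunov stable for (1) and $x(t)\to x^*$ from all initial states near $\zeta^*$.

The face that carries $x^*$ is invariant. On it, the strategies and the estimates of the used actions have the linearization

$$\dot\xi_i=\lambda_i\Sigma_iv_i,\qquad \dot v_i=\nu_iX_i\big((D_i+\mathbf 1\,dH_i)\xi-v_i\big).\tag{2}$$

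Denote its matrix by $L$. A matrix or polynomial is *Hurwitz* if all its eigenvalues or roots have negative real part.

**Lemma 2.** *Let $x^*$ be regular. If $L$ has an eigenvalue with positive real part, then $x^*$ is not stable. If $L$ is Hurwitz, then $x^*$ is stable, and there is a constant $C$ such that the algorithm satisfies*

$$\mathbb P(x_t\to x^*)\ \ge\ 1-C\Big(|\zeta_0-\zeta^*|+\sum_t\sigma_t^2\Big)\tag{3}$$

*whenever the quantity in parentheses is small enough.*

*Proof:* The first claim is instability by linearization on the face.

For the second, write $\zeta-\zeta^*=(w,y)$, where $y$ collects the estimates of the unused actions. Every point with $w=0$ is a rest point, so

$$\dot w=\bar Lw+O\big(|w|(|w|+|y|)\big).$$

The matrix $\bar L$ is block triangular. Its diagonal blocks are $L$ and the growth rates of the unused actions, which are negative by regularity. So $\bar L$ has a quadratic Lyapunov function $V(w)$.

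Let $n$ be the sum of the probabilities of the unused actions. On a small set $\mathcal O=\{V<\rho,\ |y|<\rho\}$ we have $\dot V\le-cV$, $\dot n\le-cn$ and $|\dot y|\le Cn$. These inequalities give stability.

Let $\tau$ be the time at which the algorithm leaves $\mathcal O$. For $t<\tau$ and small steps, after adjusting the constants,

$$\mathbb E_tV_{t+1}\le(1-c\sigma_t)V_t+C\sigma_t^2,\qquad \mathbb E_tn_{t+1}\le(1-c\sigma_t)n_t,\qquad \mathbb E_t|y_{t+1}-y_t|\le C\sigma_tn_t .$$

The second inequality holds because both schemes update probabilities multiplicatively. The third holds because $y$ moves only when an unused action is played. Summing gives

$$\mathbb EV_{t\wedge\tau}\le V_0+C\sum_s\sigma_s^2,\qquad \mathbb E\sum_{t<\tau}|y_{t+1}-y_t|\le Cn_0/c .$$

Markov's inequality now bounds $\mathbb P(\tau<\infty)$ as required for (3). On $\{\tau=\infty\}$, fact (A3) for the stopped process shows that $V_t$ converges and $\sum\sigma_tV_t<\infty$. Hence $V_t\to0$. ■

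## 4 MAIN RESULTS

### 4.1 Side payments as derivative feedback

We pay two players, labeled P1 and P2. Call linear functionals $k_1,k_2$ on $T$ *admissible* if

$$k_1|_{T_1}=0,\qquad k_2|_{T_2}=0,\qquad k_2b_1=0 .$$

Let $\Gamma$ multiply each $T_i$ by a number $\gamma_i>0$, and set

$$\chi(s)=\det\big(s(I-b_1k_1-b_2k_2)-\Gamma J\big).\tag{4}$$

For admissible functionals the 2×2 matrix $(k_ib_j)$ is strictly triangular. Hence $\det(I-b_1k_1-b_2k_2)=1$, and $\chi$ is monic of degree $M$.

**Lemma 3.** *Let $k_1,k_2$ be admissible and $\chi$ Hurwitz. Put $k_i=0$ for $i\ge3$, and choose*

$$\lambda_i=\delta\gamma_i,\qquad dH_i=(\nu_i/\lambda_i)\,k_i .$$

*If $\nu_1/\nu_2$ is large enough, then $L$ is Hurwitz for all sufficiently small $\delta>0$.*

*Proof:* Let $r_i=\gamma_i(v_i-\mathbf 1\,dH_i\xi)$ and $\Sigma r=(\Sigma_jr_j)_j$. System (2) becomes

$$\dot\xi=\delta\,\Sigma r,\qquad \dot r_i=\nu_i\big[X_i(\gamma_iD_i\xi-r_i)-\mathbf 1\,k_i\Sigma r\big].$$

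Consider the fast system, obtained by setting $\xi=0$. The variables $r_i$ with $i\ge3$ decay on their own, so only $(r_1,r_2)$ matters. At the quasi-steady state of $r_1$ we have $\Sigma_1r_1=b_1k_1\Sigma_2r_2$. Since $k_2b_1=0$, the remaining equation is $\dot r_2=-\nu_2X_2r_2$. By (A1), the fast system is Hurwitz when $\nu_1/\nu_2$ is large.

At the quasi-steady state of the whole of $r$ we have $r_i=\gamma_iD_i\xi-X_i^{-1}\mathbf 1\,k_i\Sigma r$. Applying $\Sigma_i$ gives

$$(I-b_1k_1-b_2k_2)\,\Sigma r=\Gamma J\xi .$$

So the slow system has characteristic polynomial $\chi$. A second use of (A1) completes the proof. ■

### 4.2 Stabilization of the slow system

**Lemma 4.** *Fix dimensions $m_i\le M/2$ with $M>0$. For generic $(J,b)$ the following holds. If $\det(-J)>0$, then, after relabeling the players, $\chi$ is Hurwitz for some $\Gamma$ and some admissible $k_1,k_2$.*

Players with $m_i=0$ play no part in (4), and we omit them. The proof has three cases.

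#### 4.2.1 Some player mixes exactly two actions

Let $m_1=1$. Generically $b_1$ is a cyclic vector for $J$. To see that this condition is not void, choose a basis of each $T_i$, with $b_1$ as that of $T_1$. Since $m_i\le M/2$, these vectors can be listed, starting from $b_1$, so that neighbors belong to different players. The shift along this list lies in $\mathcal J$ and has $b_1$ as a cyclic vector.

Take $\Gamma=I$ and $k_2=0$. Then

$$\chi(s)=\det(s-J)-s\,k_1\operatorname{adj}(s-J)b_1 .$$

By cyclicity, as $k_1$ ranges over the functionals with $k_1b_1=0$, the polynomial $k_1\operatorname{adj}(s-J)b_1$ ranges over all polynomials of degree at most $M-2$. Thus $\chi$ can be any monic polynomial of degree $M$ with constant term $\det(-J)$. Choose $(s+\det(-J)^{1/M})^M$.

#### 4.2.2 Some player has $m_i=M/2\ge2$

Let $m_1=m=M/2$, and let P2 be any other player. Splitting $T$ into $T_1$ and the rest, write

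$$J=\begin{pmatrix}0&P\\Q&J'\end{pmatrix}.$$

With two players, $J'=0$. We treat that case first.

Use $P$ to identify the second summand with the first. Then

$$J=\begin{pmatrix}0&I\\S&0\end{pmatrix},\qquad S=PQ,\qquad b_1=(f,0),\qquad b_2=(0,g).$$

Generically $f$ is cyclic for $S$, and $Sf$ and $g$ are independent. Take $\Gamma=I$, $k_1=(0,\kappa)$ and $k_2=(\mu,0)$, with $\mu f=0$.

Put $z=s^2$, $R=(z-S)^{-1}$ and $\Delta(z)=\det(z-S)$. Then $\Delta(0)=\det(-J)>0$, and

$$(s-J)^{-1}=\begin{pmatrix}sR&R\\SR&sR\end{pmatrix}.$$

The determinant formula for a rank-two perturbation gives

$$\chi=\Delta\big[(1-s\kappa SRf)(1-s\mu Rg)-z^2(\kappa Rg)(\mu Rf)\big]=(\Delta+zr)+s(q+q'),$$

where

$$q=-\Delta\,\kappa SRf,\qquad q'=-\Delta\,\mu Rg,\qquad r=\Delta\big[(\kappa SRf)(\mu Rg)-z(\kappa Rg)(\mu Rf)\big].$$

Both $q$ and $q'$ are polynomials in $z$ of degree at most $m-1$. The function $r$ is also a polynomial, since $zr$ is one and $r$ is regular at $0$. As $\mu f=0$ implies $\mu Rf=O(z^{-2})$, we have $\deg r\le m-2$.

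Fix a monic polynomial $E$ of degree $m$ with distinct negative roots and $E(0)=\Delta(0)$. This is where the index is used.

*Choice of $\kappa$.* The vector $Sf$ is cyclic, so $\kappa\mapsto q$ is an isomorphism onto the polynomials of degree at most $m-1$. Hence, for a nonempty open set of $\kappa$, the polynomial $q$ has a positive leading coefficient and one root strictly between each two consecutive roots of $E$.

Choose $\kappa$ in this set so that every root $z_0$ of $q$ satisfies $\Delta(z_0)\ne0$ and $\kappa R(z_0)g\ne0$. The first requirement excludes finitely many hyperplanes. The second excludes those $\kappa$ that annihilate the independent vectors $R(z_0)Sf$ and $R(z_0)g$ for some real $z_0$. These lie in a smooth one-parameter family of subspaces of codimension two, which has measure zero.

*Choice of $\mu$.* The linear map $\mu\mapsto r$ is injective on $\{\mu f=0\}$. Indeed, if $r=0$, then $\mu R(z_0)f=0$ at all $m-1$ roots of $q$. The polynomial $\Delta\,\mu Rf$ has degree at most $m-2$, so it vanishes, and cyclicity gives $\mu=0$. Counting dimensions, we can therefore solve $r=(E-\Delta)/z$.

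Now replace $(\kappa,\mu)$ by $(\tau\kappa,\mu/\tau)$. This leaves $r$ unchanged and gives

$$\chi(s)=E(s^2)+\tau s\big(q(s^2)+\tau^{-2}q'(s^2)\big).$$

By (A2), $\chi$ is Hurwitz for large $\tau$.

Finally let $J'\ne0$. Take the functionals just constructed for $J'=0$ and replace them by $k_1/\theta$ and $\theta k_2$. Set $\gamma_1=1/\theta$ and $\gamma_j=\theta$ for $j\ne1$. Conjugation by $\operatorname{diag}(I,\theta I)$ turns (4) into the determinant above, except that $\theta J'$ replaces the lower zero block of $J$. So $\chi$ is Hurwitz for small $\theta>0$.

#### 4.2.3 All players have $2\le m_i<M/2$

There are at least three players. Let P3 have the largest $m_i$, and let P1 and P2 be any two others. Put $d=\lceil M/2\rceil$, $e=\lfloor M/2\rfloor\ge3$, $f=b_1+b_2$ and $\Gamma=I$. We use three conditions, whose genericity is proved at the end.

**(G1)** The vectors $f,Jf,\dots,J^{d-1}f,\ b_2,Jb_2,\dots,J^{e-1}b_2$ form a basis of $T$.

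Expanding $J^df$ and $J^eb_2$ in this basis gives two relations

$$W_{1j}(J)b_1+W_{2j}(J)b_2=0,\qquad j=1,2 .$$

The polynomial matrix $W(s)$ has column degrees $d$ and $e$, and its determinant is monic of degree $M$. The module $\mathbb R[s]^2/W\mathbb R[s]^2$ therefore has dimension $M$. It maps onto $T$, with $s$ acting as $J$, so this map is an isomorphism and $\det W=\det(s-J)$.

By the two relations, $Z=(s-J)^{-1}[b_1\ b_2]W$ is polynomial. Its columns $Z_1,Z_2$ have degrees $d-1$ and $e-1$. The leading coefficient of $Z_1$ is $f$, and that of $Z_2$ lies in the span of $b_1,b_2$. The rank-two formula gives

$$\chi=\det\big(W_{ij}-s\,k_iZ_j\big)_{i,j=1,2}.\tag{5}$$

**(G2)** The $d$ coefficients of $Z_1$ are independent modulo $T_1$, and also modulo $T_2$.

For $i=1,2$, let $\kappa_i$ be a functional that vanishes on $T_i$ and satisfies $\kappa_iZ_1=0$. It annihilates $b_i$ and $f$, hence both $b_1$ and $b_2$. So $\phi_i=\kappa_iZ_2$ has degree at most $e-2$.

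**(G3)** For some such $\kappa_1,\kappa_2$, the polynomials $\phi_1,\phi_2$ are coprime, have degree exactly $e-2$, and are nonzero at $0$.

*Construction.* The matrix $W(0)$ is invertible. We may therefore assume $W_{11}(0)\ne0$, if necessary by exchanging P1 with P2 and changing the sign of the second column. Put

$$h^*=W_{11}(0)\,\phi_2(0)\,(s+1)^{M-2}.$$

Then $(h^*-W_{11}\phi_2)/s$ is a polynomial of degree at most $M-3$. By (G3) and Bézout's identity, it equals $\phi_1\pi_2-\phi_2\pi_1$ with $\deg\pi_2\le e-3$ and $\deg\pi_1\le d-1$.

By (G2) there are functionals $l_i$ that vanish on $T_i$ and satisfy $l_iZ_1=\pi_i$. Since $\deg\pi_2<d-1$, we have $l_2f=0$, and hence $l_2b_1=0$. So the pair

$$k_1=\kappa_1/\theta+l_1,\qquad k_2=\tau(\kappa_2/\theta+l_2)$$

is admissible. By (5), $\chi=\chi_0-\tau s\,h$, where $\chi_0$ is the polynomial (4) for $k_2=0$, and

$$h=(W_{11}-s\pi_1)(\phi_2/\theta+l_2Z_2)-(W_{12}-s\phi_1/\theta-s\,l_1Z_2)\,\pi_2 .$$

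We have $\deg h\le M-2$, and $\theta h\to h^*$ as $\theta\to0$. Fix $\theta$ so that $h$ is Hurwitz of degree $M-2$.

Let $|\tau|\to\infty$, with the sign that makes the coefficients of $-\tau h$ positive. Since $\chi$ is monic and $\chi(0)=\det(-J)>0$, all its coefficients are eventually positive. Of its roots, $M-2$ tend to those of $h$, one tends to zero, and one tends to infinity. The last two are real, because nonreal roots come in conjugate pairs. They are negative, because the coefficients are positive. Hence $\chi$ is Hurwitz.

*Genericity.* Conditions (G1) and (G2) define a Zariski open set of $(J,b)$. Over it, the pairs $(\kappa_1,\kappa_2)$ form an algebraic vector bundle, which is irreducible. Condition (G3) asks that five regular functions on this bundle be nonzero: the top and bottom coefficients of $\phi_1$ and $\phi_2$, and their resultant as forms of degree $e-2$. It therefore suffices to make each of the five nonzero at some point where (G1) and (G2) hold.

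Choose bases of the $T_i$ that include $b_1$ and $b_2$. If $M$ is odd, set aside one basis vector $g_0$ of P3. Each player owns at most $e-1$ of the remaining $2e$ vectors. For odd $M$ this holds because two players with $m_i=e$ would leave a third with $m_i=1$.

Pair $b_1$ with $b_2$. List the other vectors by owner, and pair the $j$th with the $(j+e-1)$th. Every pair then has two different owners.

Some pair avoids P1, and a different pair avoids P2. Indeed, each of these players is absent from at least one pair. If the claim failed, one pair would avoid both, and all other pairs would belong to P1 and P2. The two owners of that pair would then hold at most three vectors in all, contrary to $m_i\ge2$.

Order the pairs as $(g_j,g_j')$, $1\le j\le e$, with $(g_1,g'_1)=(b_1,b_2)$, so that pair $2$ avoids P1 and pair $e$ avoids P2. Name the members successively so that $g_j,g_{j+1}$ have different owners, and so do $g'_j,g'_{j+1}$. One of the two namings always works.

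Define $Jg_j=g_{j+1}$ and $Jg'_j=g'_{j+1}$ for $j<e$. If $M$ is odd, send one member of the last pair that is not owned by P3 to $g_0$. Send all remaining basis vectors to zero. Then $J\in\mathcal J$, and (G1) holds.

The coefficients of $Z_1$ are the sums $g_j+g_j'$, together with $g_0$ if $M$ is odd. So (G2) holds. Modulo these vectors, $Z_2=\sum_{j=1}^es^{e-j}g'_j$. In the dual basis take

$$\kappa_1=(g_2')^*-g_2^*,\qquad \kappa_2=(g_e')^*-g_e^* .$$

This gives $(\phi_1,\phi_2)=(s^{e-2},1)$, whose resultant is nonzero. Exchanging the positions of the two special pairs gives $(1,s^{e-2})$. These two examples cover all five functions, and Lemma 4 is proved. ■

### 4.3 Connection with the index

**Theorem 1.** *Fix the number of players and their action sets. In a generic expected game, the following are equivalent for every equilibrium $x^*$.*

*(i) The index of $x^*$ is $+1$.*

*(ii) There are side payments and positive rates $\lambda_i,\nu_i$ for which $x^*$ is stable under (1).*

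*Under (i), the payments can be chosen to go to at most two players, to have mean zero at $x^*$, and to make $L$ Hurwitz. The stochastic algorithm then satisfies (3).*

*Proof:* By Lemma 1, we may assume that every equilibrium is regular and, if $M>0$, satisfies the conclusion of Lemma 4.

Suppose the index is $+1$. If $M=0$, then $L=-\operatorname{diag}(\nu_i)$ is Hurwitz without payments. Otherwise Lemmas 4 and 3 make $L$ Hurwitz. In both cases Lemma 2 applies.

Suppose the index is $-1$. For all side payments and rates, a Schur complement in (2) gives

$$\det(-L)=\det(-J)\prod_i\lambda_i^{m_i}\det(\nu_iX_i)<0 .$$

So $L$ has a positive eigenvalue, and $x^*$ is not stable. ■

Since the indices sum to $+1$, we obtain the following.

**Corollary 1.** *Every generic finite game has an equilibrium that is stable under (1) for suitable side payments and rates.*

**Remark 1.** The completely mixed equilibrium of the 3×3 pure coordination game has index $+1$. It is the standard example of such an equilibrium that is unstable under natural dynamics [6]. Theorem 1 stabilizes it in generic nearby games.

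**Remark 2.** Genericity cannot be dropped. If all equilibrium strategies are uniform, each $X_i$ is scalar and side payments do not affect the spectrum of $L$. In matching pennies, $\det(s-L)$ then has the factor $s^2(s+\nu_1/2)(s+\nu_2/2)+c$ with $c>0$. The reciprocals of its roots sum to zero, and the roots are not all imaginary. So one of them has positive real part.

**Remark 3.** Multiplying the payoffs of P$i$ by a positive constant has the same effect on the spectrum of $L$ as multiplying $\lambda_i$ by it. If such rescaling is allowed, the rates $\lambda_i$ in Theorem 1 can be prescribed. The only remaining requirement on the rates is that $\nu_1/\nu_2$ be large.

### 4.4 Heterogeneous rates are necessary

**Theorem 2.** *For every $\Theta\ge1$ there is a nonempty open set of 3×3 games, each with a completely mixed equilibrium of index $+1$ that is not stable for any side payments and any rates satisfying $1/\Theta\le\nu_1/\nu_2\le\Theta$.*

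*Proof:* Let $\bar x=(\frac16,\frac13,\frac12)$, $\bar b=3\bar x-\mathbf 1$ and $\psi=\bar b^\top/|\bar b|^2$. View $J_1,J_2$ as operators on the plane $\mathbf 1^\perp$. Let $\mathcal G_\eta$ be the set of games with a completely mixed equilibrium such that

$$|x_i^*-\bar x|<\eta,\qquad \|J_i-b_i\psi\|<2\eta,\qquad \det J_i>\eta\qquad(i=1,2).$$

This set is open. It contains the games with $x_i^*=\bar x$ and $J_i=\bar b\psi+\frac32\eta(I-\bar b\psi)$. The index is $\operatorname{sign}(\det J_1\det J_2)=+1$.

Suppose that, along a sequence $\eta\to0$, this equilibrium can be stabilized in some game of $\mathcal G_\eta$ with rates obeying the bound. Then the spectrum of $L$ lies in the closed left half-plane. Rescale time so that $\nu_1=1$. Constants below depend only on $\Theta$.

For some functional $l_i$,

$$D_i+\mathbf 1\,dH_i=-X_i^{-1}\mathbf 1\psi+X_i^{-1}(J_i-b_i\psi)+\mathbf 1\,l_i .$$

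Put $\beta_i(s)=-\Sigma_i(X_i+s/\nu_i)^{-1}\mathbf 1$. Eliminating $v_i$ from (2) gives $s\xi_i=G_i(s)\xi_{-i}$. On a fixed disc about $0$,

$$G_i(s)=\rho_i\big[\beta_i(s)(\alpha_i\psi+s\kappa_i)+\alpha_iO(\eta)\big],$$

where $\rho_i\alpha_i=\lambda_i$, $\rho_i\kappa_i=\lambda_il_i/\nu_i$, $\alpha_i>0$ and $\alpha_i^2+|\kappa_i|^2=1$. The first term has rank at most one, so $\det G_i=\rho_i^2\alpha_iO(\eta)$.

Let $d_i=\det(s+\nu_iX_i)$. Then $d_iG_i$ is polynomial of degree at most two. By the Cauchy–Binet formula, $d_i\det G_i$ is polynomial of degree at most one. With $\rho=\rho_1\rho_2$ and $\alpha=\alpha_1\alpha_2$, we obtain

$$\det(s-L)=d_1d_2\det(s^2-G_1G_2)=s^4d_1d_2-\rho s^2A(s)+\rho^2\eta^2\alpha B(s).\tag{6}$$

Here $A$ and $B$ have bounded coefficients, $\deg A\le4$ and $\deg B\le2$. Since $G_i(0)=\rho_i\alpha_iJ_i$, both $A(0)$ and $B(0)$ lie between $c\alpha$ and $C\alpha$, with $c>0$.

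The coefficients of $s^9$ and $s^8$ in (6) are bounded. So the ten roots $s_j$ have bounded $\sum s_j$ and $\sum s_j^2$. Their real parts are nonpositive, hence bounded. The identity $\sum|s_j|^2=2\sum(\operatorname{Re}s_j)^2-\sum s_j^2$ then bounds the roots. Thus all coefficients of (6) are bounded and nonnegative. We use them in turn.

- The coefficient of $s^2$ gives $\rho\eta^2\ge c'>0$, so $\rho\to\infty$.
- The constant term gives $\rho^2\eta^2\alpha^2\le C$. Hence $\alpha\to0$ and $A(0)\to0$.
- The coefficients of $s^3,\dots,s^6$ show that the other coefficients of $A$ tend to zero.

Pass to a subsequence along which $\alpha_i,\kappa_i$ and $\nu_2$ converge. In the limit, $A=0$ reads

$$\big[(\alpha_1\psi+s\kappa_1)\beta_2(s)\big]\,\big[(\alpha_2\psi+s\kappa_2)\beta_1(s)\big]\equiv0 .$$

One factor vanishes identically, say the first. Setting $s=0$ gives $\alpha_1=0$, since $\psi\bar b=1$. Hence $\kappa_1\beta_2(s)\equiv0$. The entries of $\bar x$ are distinct, so the vectors $\beta_2(s)$ span the plane, and $\kappa_1=0$. This contradicts $\alpha_1^2+|\kappa_1|^2=1$. ■

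## 5 SECURITY APPLICATION

In the security game of [18], an administrator chooses high or low protection, $H$ or $L$. An intruder chooses a strong or a weak attack, $S$ or $W$. Let the intruder be active with probability $3/4$. If $x$ and $y$ are the probabilities of $H$ and $S$, the expected payoffs are

$$U_1=(1,\ 2-3y),\qquad U_2=(1-2x,\ 0).$$

The unique equilibrium is $(x,y)=(\frac12,\frac13)$, and the replicator dynamics cycle around it.

Give the intruder a bonus $c$ whenever protection is high, whichever attack is used. Take $\nu_1=\nu_2=1$ and $\lambda_1=\lambda_2=\lambda$. Apart from $-\frac12$, the eigenvalues of (2) are the roots of

$$s^2(1+2s)(1+3s)\big(1+\tfrac32s\big)+\frac{\lambda^2}{3}\Big(1+\big(\tfrac32+\tfrac34c\big)s\Big).$$

For $c=0$, the factor $1+\frac32s$ splits off. The argument of Remark 2 then shows instability for every $\lambda$.

For general $c$, the even and odd parts are

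$$E(z)=\tfrac{27}2z^2+z+\tfrac{\lambda^2}3,\qquad O(z)=9z^2+\tfrac{13}2z+\tfrac{\lambda^2}{3}\big(\tfrac32+\tfrac34c\big).$$

As $\lambda\to0$, their large roots tend to $-\frac2{27}$ and $-\frac{13}{18}$. Their small roots are asymptotic to $-\frac{\lambda^2}3$ and $-\frac{\lambda^2}3\cdot\frac{6+3c}{26}$. By (A2), the equilibrium is stable for small $\lambda$ whenever $c>20/3$.

For instance, take $c=10$ and $\lambda=0.1$. The roots of $E$ are about $-0.0035$ and $-0.071$. Those of $O$ are about $-0.0046$ and $-0.72$, so they alternate. The bonus changes no preference of the intruder, yet with it the algorithm converges locally to the exact mixed equilibrium, in the sense of (3).

## 6 CONCLUSIONS AND FUTURE WORKS

Updating only the estimate of the action played converts strategically irrelevant payoffs into derivative feedback. For imitative CODIPAS-RL in generic games, with suitably chosen rates, this feedback stabilizes exactly the equilibria of index $+1$. Unequal payoff learning rates are essential to this statement.

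The results are local. Our payments are of order $\nu_i/\lambda_i$, and designing them requires knowledge of the game. We leave open the smallest payments that suffice, the size of the basin of attraction, and the corresponding question for the non-imitative schemes $\mathcal L_2$ and $\mathcal L_5$.

## Appendix: Classical Facts

**(A1)** *Singular perturbation* [9, Ch. 2]. If $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz, then the system $\dot\xi=\delta(A_{11}\xi+A_{12}r)$, $\dot r=A_{21}\xi+A_{22}r$ is Hurwitz for all small $\delta>0$.

**(A2)** *Hermite–Biehler* [4, Ch. XV]. Let $E$ and $O$ be real polynomials with positive leading coefficients and $\deg E-\deg O\in\{0,1\}$. Suppose their roots are simple, negative and strictly alternating, and the one nearest zero belongs to $E$. Then $E(s^2)+sO(s^2)$ is Hurwitz.

**(A3)** *Robbins–Siegmund* [12]. Let $V_t,Y_t\ge0$ be adapted, and let $c_t\ge0$ be summable constants. If $\mathbb E_tV_{t+1}\le V_t-Y_t+c_t$, then almost surely $V_t$ converges and $\sum Y_t<\infty$.
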